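# Consensus on Useful Arms: Minimax Regret for Heterogeneous Multi-agent Bandits in Changing Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ agents who choose among the same $M$ arms for $T$ rounds and communicate over a directed graph. Each agent has its own rewards, which are fixed in advance and may vary arbitrarily over time. Nothing relates the rewards of different agents. The benchmark gives every agent its own sequence of arms, with $N$ constant segments in total and $n\ge2$ distinct arms. Independent learners achieve group regret $\tilde{\mathcal O}(\sqrt{MN\cdot KT})$. We prove that the minimax group regret is

$$\tilde\Theta\big(\sqrt{n(M+N)\cdot KT}\big)$$

on every strongly connected graph of diameter at most $\sqrt T$, provided $KT\ge n(M+N)$. Thus, when few arms are useful, the number of arms and the number of segments add instead of multiplying. The policy knows neither $n$ nor $N$ and needs no condition on gaps or on the spacing of changes. Its core is a maximum consensus on one score per arm. The theorem also gives near-optimal rates for bandits with long-term memory, for context-lumpable bandits, and for bandit meta-learning without identifiability assumptions.

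## I. Introduction

In a multi-armed bandit (MAB) problem, a learner sees only the reward of the arm it plays, so it must pay to explore. In a multi-agent MAB (MAMAB) problem, the agents can share this cost. The benefit is well understood when they face the same rewards, because a sample taken by one agent is then valid for all.

Applications depart from this model in two ways: preferences change, and they differ between agents. Cheng and Maghsudi [1] address the first. They combine cooperative UCB with Bayesian change point detection for agents in a common piecewise-stationary environment. They name heterogeneous preferences and directed graphs as future directions.

With both departures, samples can no longer be pooled. Some structure usually remains, however. A catalogue may contain a million items, while a few hundred suffice to offer each user a good choice at each moment. We ask whether this alone makes cooperation worthwhile. Can a network search the catalogue only once per useful item, and otherwise perform as if it knew the short list?

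We show that it can. The difficulty is that an agent may never have enough rounds to identify its best arm, or even to try every arm. Many other arms may also be excellent for a single agent or a short time.

### A. Related Work

Cooperation with common rewards is studied in [3], [6] for stochastic bandits and in [4], [5] for adversarial bandits. Reference [7] allows different local losses but competes with one arm for the whole network. In [8], [9], agents with consistent rewards exchange recommendations of arms.

Work on different best arms usually assumes clusters with equal means [10], [11]. For $K$ contexts in $r$ such clusters and $H$ pulls, Lee et al. [10] prove regret $\tilde{\mathcal O}(\sqrt{r^3(M+K)H})$. Azizi et al. [12] study our benchmark for a single learner facing $N$ tasks of length $\ell$. Their general bound has a term linear in $\ell$. They reach $\tilde{\mathcal O}(N\sqrt{n\ell}+\sqrt{nMN\ell})$ when the best arm of each task is identifiable. Reference [13] meta-learns adversarial bandit algorithms from estimated best arms.

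For one agent and $N$ segments, Exp3.S has regret $\tilde{\mathcal O}(\sqrt{MNT})$ when $N$ is known [2]. References [14], [15] remove this knowledge for piecewise-stationary rewards. Zhang [17] recently removed it for oblivious adversaries, whereas this is impossible for adaptive ones [16]. Switching within a small set of experts, called long-term memory, was analyzed under full information in [18]. The bandit results of [19] require sparse losses. We know of no earlier bound that is additive in $M$ and $N$ at the optimal rate without assumptions on the rewards.

Our construction borrows several ideas. From [17] we take the separation of learning rounds from testing rounds, randomized tests on dyadic intervals, and the use of earned credit to pay for a doubled parameter. Our base learner combines the multi-rate update of [20] with implicit exploration [21]. We also use the covering intervals of [22], random subsampling of arms as in [23], and probabilistic counting [24]. The new elements are a separate self-financing budget for each arm, a bound that lets tests of many arms run together, and a coupling that analyzes each arm separately.

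### B. Our Contribution

- We propose *Score-Coop*, a policy for arbitrary heterogeneous and changing rewards. Its agents share no rewards, and each edge carries $\tilde{\mathcal O}(M)$ short messages in total.
- We prove a high-probability bound that gives group regret $\tilde{\mathcal O}(\sqrt{n(M+N)KT})$ when $n$ is known. A second version, which also shares running totals, needs neither $n$ nor $N$.
- We give a matching lower bound for piecewise-stationary Bernoulli rewards. We also show that the additive rate is impossible against an adaptive adversary.
- As special cases, we remove a factor $r$ from the bound of [10], remove the identifiability assumption of [12], and strengthen the polynomial dependence in [17].

Section II states the problem and Section III the policy. Section IV contains the guarantees, Section V applies them, and Section VI concludes. The proofs are in the Appendix.

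## II. Problem Formulation

There are $K$ agents, a set $\mathcal M$ of $M$ arms, and $T$ rounds. The agents are the nodes of a strongly connected directed graph of diameter at most $d$, where $d\ge1$. At the end of each round, every agent may send a message to its out-neighbors.

A *turn* is a pair $(k,t)$ such that agent $k$ is active in round $t$. At a turn, the agent selects an arm $I_t^k$ and observes only its reward. The agents know an upper bound $H$ on the total number of turns. In the *synchronous* case, all agents are always active and $H=KT$.

**Assumption 1 (Oblivious environment).** The set of turns and the rewards $X_t^{k,m}\in[0,1]$ are fixed before play.

Random schedules and stochastic rewards are covered by conditioning, provided that they are independent of the agents' randomization.

A *comparator* $u$ assigns an arm $u_t^k$ to every turn. A *segment* of $u$ is a maximal run of consecutive turns of one agent on which $u$ is constant. Let $N_m$ be the number of segments with arm $m$, and $K_m$ the number of agents with such a segment. Put

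$$N=\sum_m N_m,\qquad n=|\{m:N_m>0\}|,\qquad \Psi(u)=\sum_m\big(\sqrt{N_mH}+dK_m\big).$$

The *group regret* is

$$R(u)=\sum_{(k,t)}\big(X_t^{k,u_t^k}-X_t^{k,I_t^k}\big).$$

If the rewards are independent random variables and $u$ follows each agent's best mean, then $\mathbb E R(u)$ is the usual dynamic group regret.

Since $K_m\le\min\{K,N_m\}$, the Cauchy–Schwarz inequality gives

$$\Psi(u)\le2\sqrt{nNH}\qquad\text{whenever } d\le\sqrt{H/K}. \tag{1}$$

## III. The Score-Coop Algorithm

**Notations.** Fix $\delta\in(0,1)$. Let $\Lambda\ge C_0\ln(2MH/\delta)$ be an integer of that order, where $C_0$ is a sufficiently large absolute constant. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide powers of $\Lambda$. Powers of two may have negative exponents. The policy has one parameter $W\ge1$, the initial exploration budget of the network.

Each agent runs a base learner on random arms, drawn according to their scores. It tests a second random sample of arms against that learner. Successful tests raise scores, which then spread through the network.

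### A. Scores, Cells and Batches

Agent $k$ keeps a nondecreasing *score* $s^{k,m}$ for every arm, initially $s_0=W/(MH)$. Its *budget* $\theta^k$ is the least power of two that is at least $\sum_m s^{k,m}$. A *phase* is a maximal run of its turns with the same budget $\theta$.

Number the turns of a phase $1,2,\dots$. A *cell* of length $L\in\{1,2,4,\dots\}$ is an interval $J=[jL,(j+1)L-1]$ with $j\ge1$. When $J$ begins, the agent opens a *batch* $(J,G)$ for each power of two $G$ with

$$\Lambda^5\max\{\theta L,\sqrt L\}\le G\le L. \tag{2}$$

For each arm $m$, the batch creates a *candidate* $(J,G,m)$ with probability $\min\{1,s^{k,m}G\}$. It creates a *trial* $(J,G,m)$ with the same probability. All these draws are independent. Candidates and trials are discarded when their cell or phase ends.

### B. Base Learner

A candidate $e=(J,G,m)$ has rate $\eta_e=\Lambda/G$ and weight $v_e$, initially $1$. To *play the base* is to draw a live candidate with probability $p_e\propto\eta_ev_e$ and play its arm. If no candidate is live, the base plays a fixed default arm.

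To update the base after drawing $f$ and receiving reward $X$, set, for every live $e$,

$$\hat\ell_e=\frac{(1-X)\mathbb 1\{e=f\}}{p_e+\eta_e},\qquad v_e\leftarrow v_e\big(1+\eta_e(p_f\hat\ell_f-\hat\ell_e)\big). \tag{3}$$

### C. Trials and Consensus

A trial $(J,G,m)$ keeps a number $y$, initially $0$, which estimates the cumulative advantage of arm $m$ over the base. It is selected with probability

$$x=x_0\big(1+e^{y/G}\big),\qquad x_0=\Lambda L/G^2.$$

Each turn is a *learning turn* with probability $1/2$, and only these turns update the base. After a turn with reward $X$, the trial adds to $y$ the quantity

$$\hat g=\begin{cases}X/x&\text{if this trial was selected},\\-2X&\text{on a learning turn},\\0&\text{otherwise}.\end{cases} \tag{4}$$

The trial stops if $y\le-\Lambda^3G$. It stops and *wins* if $x_0e^{y/G}\ge\Lambda^{-4}$.

Let $s$ be the score of $m$ when the trial was created. A winning trial is *marked* with probability $\min\{1,G/(\Lambda^{12}sH)\}$. If it is marked, the agent *promotes* the arm:

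$$s^{k,m}\leftarrow\max\{s^{k,m},(1+\gamma)s\},\qquad\gamma=1/(4\Lambda). \tag{5}$$

**Algorithm 1: Score-Coop$(W)$.** At each of its turns, an agent does the following.

1. If its budget has changed, it starts a new phase.
2. It opens the batches of all cells that begin at this turn.
3. If the probabilities $x$ of its live trials sum to more than $1/2$, it cancels all these trials.
4. It chooses exactly one option. With probability $1/2$, it plays the base and applies (3). With probability $x$ for each live trial, it selects that trial and plays its arm. Otherwise it plays the base without updating.
5. It updates all live trials by (4), checks their stopping rules, and applies (5) for marked winners.

At the end of every round, each agent replaces each score by the maximum of its own value and the values of its in-neighbors.

**Remark 1.** The following heuristic, which ignores logarithms, explains the design. Suppose an arm with score $s$ beats the base by $G$ on a cell. A trial catches this with probability $sG$ and earns about $G$. Doubling the score costs the network about $sH$ in further exploration. So doubling pays for itself once $\sum G^2\gtrsim H$, and over $N_m$ segments this holds once $\sum G\gtrsim\sqrt{N_mH}$. The first catch requires $\sum G\gtrsim1/s_0$. A score can double only logarithmically many times.

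### D. Removing the Parameter

Here we assume that every agent has a turn and that $K$ and $d$ are known.

**Algorithm 2: Adaptive Score-Coop.** Start with $W=W_0=\Lambda\sqrt{(M+K)H}+dK$ and repeat the following *epoch*.

1. Start a *main* copy of Score-Coop$(W)$ on $\mathcal M$.
2. For each $\rho\in\{2^{-i}:0\le i\le\lceil\log_2M\rceil\}$, draw a set $\mathcal S_\rho$ containing each arm independently with probability $\rho$. Start an *auditor*, a copy of Score-Coop$(W)$ on $\mathcal S_\rho\cup\{0\}$. Arm $0$ stands for the arm proposed by the main copy at the current turn. Let $D\le\Lambda$ be the total number of copies.
3. At each turn, every copy proposes an arm. Choose one copy uniformly at random, play its proposal, and give it the reward $X$. Give the other copies reward $0$.
4. Let $Y$ be the sum of $X(1-D\,\mathbb 1\{\text{main copy chosen}\})$ over all agents' turns in the epoch. If $Y\ge\Lambda^{15}W$ for the first time after round $t$, start a new epoch in round $t+d$ with $W$ doubled.

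The agents relay their contributions to $Y$, so all of them can apply Step 4. The sets $\mathcal S_\rho$ are common to all agents. One agent can draw the sets for every epoch and distribute them in the first $d$ rounds, at a cost of at most $dK$.

## IV. Performance Analysis

In the four lemmas, $1\le W\le H$. *With high probability* means outside an event of probability at most $(2MH\Lambda)^Ce^{-\Lambda/16}$, for an absolute constant $C$. This is below $\delta/4$ when $C_0$ is large.

Let $b_t^k$ be the expected reward of playing the base at turn $(k,t)$, given its current distribution. For an interval $\mathcal I$ of one agent's turns, the *advantage* of arm $m$ is

$$A_m(\mathcal I)=\sum_{(k,t)\in\mathcal I}\big(X_t^{k,m}-b_t^k\big).$$

Let $B$ be the sum of the budgets $\theta$ over all turns. Let $Z$ be the sum of $G$ over all winning trials.

**Lemma 1 (Base learner).** With high probability, every candidate $(J,G,m)$ satisfies $A_m(\mathcal I)\le G$ for every prefix $\mathcal I$ of $J$ played within its phase.

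*Proof.* See Appendix B.

**Lemma 2 (Trials fit together).** With high probability, no trial is cancelled, and every trial $(J,G,m)$ satisfies $|y-A_m(\mathcal I)|\le G$ after each prefix $\mathcal I$ on which it has run.

*Proof.* See Appendix C.

**Lemma 3 (Promotions pay for themselves).** With high probability,

$$\sum_{(k,t)}\big(X_t^{k,I_t^k}-b_t^k\big)\ge\Lambda^{-4}Z-\Lambda^7(B+\sqrt H)\qquad\text{and}\qquad B\le4W+2\Lambda^{-13}Z.$$

*Proof.* See Appendix D.

**Lemma 4 (Discovery of useful arms).** For each comparator $u$, with high probability,

$$\sum_{(k,t)}\big(X_t^{k,u_t^k}-b_t^k\big)\le\Lambda^8B+2\Lambda^5\frac{nMH}{W}+3\Lambda^{11}\Psi(u).$$

*Proof.* See Appendix E.

**Theorem 1.** Under Assumption 1, for every $W\ge1$ and every comparator $u$, Algorithm 1 satisfies, with probability at least $1-\delta$,

$$R(u)\le\Lambda^{12}\Big(W+\frac{nMH}{W}+\Psi(u)\Big).$$

*Proof.* See Appendix F.

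**Theorem 2 (No tuning).** Under Assumption 1, for every comparator $u$, Algorithm 2 satisfies, with probability at least $1-\delta$,

$$R(u)\le\Lambda^{19}\Big(\sqrt{nMH}+\sum_m\sqrt{N_mH}+d\sum_mK_m\Big).$$

*Proof.* See Appendix G.

**Remark 2.** The comparator may depend on all the rewards, so it can be the best one in any given class. Taking $\delta=1/(2H)$ gives bounds in expectation. Algorithm 1 only needs to transmit changes of scores, of which each agent has at most $M\Lambda^2$. We have not optimized the powers of $\Lambda$.

**Theorem 3 (Lower bound).** Consider the synchronous case with $2\le n\le M$, $N\ge\max\{K,n\}$ and $KT\ge n(M+N)$. For every policy, even a centralized one, there are piecewise-stationary Bernoulli rewards whose best arms form a comparator $u$ with at most $n$ arms and $N$ segments, and

$$\mathbb ER(u)\ge c\sqrt{n(M+N)KT},$$

where $c>0$ is an absolute constant.

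*Proof.* See Appendix H.

**Corollary 1 (Minimax regret).** Under the conditions of Theorem 3, and on every graph with $d\le\sqrt T$, the minimax expected group regret against comparators with at most $n$ arms and $N$ segments is $\tilde\Theta(\sqrt{n(M+N)KT})$. Algorithm 2 attains this rate for all such $n$ and $N$ simultaneously.

*Proof.* Combine Theorems 2 and 3 with (1). ∎

Assumption 1 cannot be dropped.

**Proposition 1.** Let $K=1$, $M\ge2$, $N\ge3$ and $T\ge MN$. There is an adaptive adversary against which every policy has $\mathbb E\max_uR(u)\ge c\sqrt{MNT}$. The maximum is over comparators with at most two arms and $N$ segments.

*Proof.* See Appendix I.

## V. Applications

Each bound below follows from Theorem 2 and (1).

### A. Identical Agents

In the model of [1], all agents share $S$ stationary periods. Then $N\le KS$ and $n\le\min\{S,M\}$. For $d\le\sqrt T$, the group regret is

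$$\tilde{\mathcal O}\big(\sqrt{nMKT}+K\sqrt{nST}\big).$$

The bound stated in [1] is $\mathcal O(KSM\log T+K\sqrt{MT\log T})$, for fixed gaps and well-separated changes. For bounded $S$, ours is smaller by a factor $\sqrt{\min\{K,M\}}$, up to logarithms, and needs neither condition.

### B. Long-Term Memory and Meta-Learning

For $K=1$, the regret against $N$ segments on $n$ arms is $\tilde{\mathcal O}(\sqrt{n(M+N)T})$. Since $n\le\min\{M,N\}$, this is never worse than the $\tilde{\mathcal O}(\sqrt{MNT})$ of [17]. It is polynomially better when $n$ is much smaller than both $M$ and $N$.

For $N$ tasks of length $\ell$, the bound becomes $\tilde{\mathcal O}(N\sqrt{n\ell}+\sqrt{nMN\ell})$. This is the rate that [12] obtains under identifiability. Here it holds for adversarial tasks with unknown boundaries and unknown $n$.

### C. Contextual Bandits

Regard each of $K$ contexts as an agent, with one agent active per round and $d=1$. Against any map from contexts to arms that takes $r$ values, the regret is

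$$\tilde{\mathcal O}\big(\sqrt{r(M+K)H}\big).$$

If the contexts form $r$ clusters with equal means, an optimal map is of this kind. This improves the bound of [10] by a factor $r$ and allows any oblivious order of arrivals. For $N=K$, the instances in Appendix H have this cluster structure, and their analysis covers round-robin arrivals. The rate is therefore optimal, up to logarithms, in the range of Theorem 3.

## VI. Conclusion

Agents can share the cost of exploration even when their rewards are unrelated and changing. It suffices that a small set of arms serves them well. We have determined the minimax group regret of this problem up to logarithmic factors, and attained it without knowing the size of that set or the number of changes.

The logarithmic factors are large, and we make no claim about practical performance. Reducing them, bounding the regret of individual agents, and tolerating dishonest promotions remain open.

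## Appendix

### A. Preliminaries

We order the turns within a round arbitrarily. Concentration bounds for a phase, batch, candidate or trial are applied conditionally on the history at its creation. Every union bound is over polynomially many events in $M$, $H$ and $\Lambda$.

We use the Azuma–Hoeffding inequality, Ville's inequality for nonnegative supermartingales, and the following facts.

**Fact 1.** Let $\xi_i\in[0,a]$ be adapted, with conditional means $\mu_i$. With probability at least $1-e^{-\Lambda}$, all $j$ satisfy $\sum_{i\le j}\xi_i\le2\sum_{i\le j}\mu_i+a\Lambda$.

This is Ville's inequality for $\exp(\sum_i(\xi_i-2\mu_i)/a)$.

**Fact 2 (Freedman [25]).** Consider a martingale started at $0$, with increments bounded in absolute value by $a$ and total conditional variance at most $v$. Its absolute value ever reaches $z$ with probability at most $2\exp(-z^2/(2v+2az/3))$.

We also record some consequences of the definitions.

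- By (2), trials are created only when $\theta\le\Lambda^{-5}$. Hence all scores lie in $[1/(MH),1]$. They have the form $s_0(1+\gamma)^j$, so they take at most $\Lambda^2$ values. Each agent has at most $\Lambda$ phases.
- There are at most $\Lambda^2$ pairs $(L,G)$, and a turn lies in at most one batch for each pair.
- Every interval within a phase is a disjoint union of at most $\Lambda$ cells.
- A phase with $h$ turns opens $\lfloor h/L\rfloor$ cells of length $L$. Therefore

$$\sum_{\text{batches}}\theta L\le\Lambda^2B. \tag{6}$$

- In a batch, the expected numbers of candidates and of trials are each at most $\theta G$.
- A live trial satisfies $1/H\le x_0\le\Lambda^{-9}$ and $x\le2\Lambda^{-4}$. Conditionally on the past,

$$\mathbb E\hat g=X_t^{k,m}-b_t^k,\qquad\mathbb E\hat g^2\le\frac2x,\qquad|\hat g|\le\frac1{x_0}\le\frac G\Lambda. \tag{7}$$

### B. Proof of Lemma 1

Update (3) keeps the weights positive. It preserves their sum, because $p_e\propto\eta_ev_e$. Thus each weight is at most the number of candidates created, which is at most $MH\Lambda^2\le e^{\Lambda/8}$.

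Fix a candidate $e=(J,G,m)$ and write $\eta=\eta_e$. At a given turn, let $\ell_f$ be one minus the reward of the arm of candidate $f$. Put $g=\sum_fp_f\ell_f-\ell_e$ and $\Theta=\sum_f\eta_f$, with sums over the live candidates. Then $g$ is the advantage of $m$ at this turn.

Consider a learning turn, and let $v_e'$ be the new weight. If $e$ is drawn,

$$\frac{v_e}{v_e'}=\Big(1-\frac{\eta\ell_e(1-p_e)}{p_e+\eta}\Big)^{-1}\le1+\frac{\eta\ell_e(1-p_e)}{p_e}.$$

If $f\ne e$ is drawn, put $z_f=p_f\ell_f/(p_f+\eta_f)\in[0,1]$. Then $v_e/v_e'\le1-\eta z_f+\eta^2$, and $p_fz_f\ge p_f\ell_f-\eta_f$.

Averaging over the draw gives $\mathbb E[v_e/v_e']\le1-\eta(g-\Theta)$. Learning turns have probability $1/2$, so

$$v_e^{-1}\exp\Big(\frac\eta2\sum_{\mathcal I}(g-\Theta)\Big)$$

is a supermartingale over the prefixes $\mathcal I$ of $J$. With probability at least $1-e^{-\Lambda/8}$, it never exceeds $e^{\Lambda/8}$. In that case

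$$A_m(\mathcal I)\le\frac G2+\sum_{\mathcal I}\Theta.$$

It remains to bound the last sum. A candidate $(J',G',m')$ of the same phase, whose cell has length $L'$, contributes at most

$$\frac{\Lambda|J\cap J'|}{G'}\le\frac{\min\{L,L'\}}{\Lambda^4\sqrt{L'}}\le\Lambda^{-4}\sqrt L.$$

For each pair $(L',G')$, the conditional means of these contributions, taken over the creation of candidates, sum to at most $\Lambda\theta L$. Apply Fact 1 from the start of the phase. By (2), with high probability,

$$\sum_{\mathcal I}\Theta\le2\Lambda^3\theta L+\Lambda^{-3}\sqrt L\le G/2.\qquad∎$$

### C. Proof of Lemma 2

By (7), the process $y-A_m(\mathcal I)$, stopped when the trial ends, is a martingale. Its increments are at most $2G/\Lambda$ in absolute value, and its total conditional variance is at most $2L/x_0=2G^2/\Lambda$. By Fact 2, its absolute value reaches $G$ with probability at most $2e^{-3\Lambda/16}$. This proves the second claim.

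Fix a batch $(J,G)$ and a possible prefix $\mathcal I$. Order the arms by decreasing total reward on $\mathcal I$, breaking ties by index. By Assumption 1, this order does not depend on the draws of the batch. Call a trial *exceptional* if its arm strictly precedes the arms of all candidates of the batch.

Scan the arms in this order. Given that an arm receives a trial or a candidate, it receives only a trial with probability at most $1/2$. So there are at most $\Lambda$ exceptional trials, except with probability $2^{-\Lambda}$. By Fact 1, the batch has at most $2\theta G+\Lambda$ trials with high probability.

The arm of a nonexceptional trial earns no more on $\mathcal I$ than the arm of some candidate. By Lemma 1, its advantage is at most $G$. If the trial is still live, it therefore has $y\le2G$ and $x\le9x_0$.

At the turn after $\mathcal I$, the selection probabilities of the batch thus sum to at most

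$$9x_0(2\theta G+\Lambda)+2\Lambda^{-3}\le18\Lambda^{-4}+9\Lambda^{-8}+2\Lambda^{-3}\le3\Lambda^{-3}.$$

This also holds for the empty prefix. Over all open batches, the total is at most $3/\Lambda\le1/2$, so no cancellation occurs. ∎

### D. Proof of Lemma 3

*Earnings.* For a trial, let $\phi(y)=x_0(y+Ge^{y/G})$, so that $\phi'(y)=x$. Since $|\hat g|\le G$,

$$\phi(y+\hat g)-\phi(y)\le x\hat g+x\hat g^2/G.$$

The final value of $y$ is at least $-(\Lambda^3+1)G$, and $x_0G=\Lambda L/G$. Hence the total change of $\phi$ is at least

$$\Lambda^{-4}G\,\mathbb 1\{\text{win}\}-2\Lambda^4L/G.$$

Let $U$ be the sum of $L/G$ over all trials. Summing over trials and their turns gives

$$\Lambda^{-4}Z-2\Lambda^4U\le\sum x\hat g+\sum x\hat g^2/G. \tag{8}$$

The following three estimates hold with high probability.

First, at each turn the sum of $x\hat g$ over the live trials lies in $[-1,1]$. It has the same conditional mean as $X_t^{k,I_t^k}-b_t^k$. By Azuma–Hoeffding,

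$$\sum x\hat g\le\sum_{(k,t)}\big(X_t^{k,I_t^k}-b_t^k\big)+2\sqrt{H\Lambda}.$$

Second, at each turn the sum of $x\hat g^2/G$ is at most $1$. By (7), each live trial contributes at most $2/G$ to its conditional mean. Fact 1 gives $\sum x\hat g^2/G\le4U+\Lambda$.

Third, each term of $U$ is at most $\sqrt H$, and a batch contributes at most $\theta L$ in conditional mean. Fact 1 and (6) give $U\le2\Lambda^2B+\Lambda\sqrt H$.

Substituting these estimates in (8) proves the first inequality.

*Budgets.* Let $V=H\sum_m\max_ks^{k,m}$, which starts at $W$. A winning trial created at score $s$ increases $V$ by at most $\gamma sH\,\mathbb 1\{\text{marked}\}$. This quantity is at most $\gamma V$. Its conditional mean at the time of the win is at most $\gamma\Lambda^{-12}G$.

For each $v\in\{W,2W,4W,\dots\}$ up to $2MH$, apply Fact 1 to the wins that occur while $V\le v$. Choose the least such $v$ that is at least the final value of $V$. Then $v\le2V$, and the final value satisfies

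$$V\le W+2\gamma\Lambda^{-12}Z+\gamma\Lambda v\le W+\tfrac12\Lambda^{-13}Z+\tfrac12V.$$

Every budget is at most $2V/H$. Hence $B\le2V\le4W+2\Lambda^{-13}Z$. ∎

### E. Proof of Lemma 4

Fix an arm $m$ used by $u$ and a score value $s$. Consider the turns at which $u$ plays $m$ and the active agent's score for $m$ equals $s$.

Let $\tau$ be the first round in which some agent raises its score for $m$ above $s$, with $\tau=T+1$ if there is none. From round $\tau+d$ onward, all agents have a larger score. So the turns under consideration in rounds $\tau$ and later contribute at most $dK_m$.

Cut the earlier turns at the boundaries of segments and phases. Since scores are nondecreasing, this gives at most $\Lambda N_m$ intervals, called *pieces*. A piece $P$ with budget $\theta$ is *heavy* if

$$\Gamma_P:=A_m(P)\ge\Lambda^8\big(\theta|P|+\sqrt{|P|}\big).$$

The other pieces contribute at most

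$$\Lambda^8\sum_P\theta|P|+\Lambda^9\sqrt{N_mH}. \tag{9}$$

**Step 1: every heavy piece contains a batch on which a trial would win.** Follow the partial sums of the advantage along a heavy piece $P$. Stop when they first exceed their running minimum by at least $\Gamma_P$, and consider the interval from that minimum to the stopping point. Its advantage is at least $\Gamma_P$, and its partial sums lie in $[0,\Gamma_P+1]$.

Split this interval into at most $\Lambda$ cells. One of them, $J_P$, has advantage at least $\Gamma_P/\Lambda$. Each prefix of $J_P$ has advantage at least $-\Gamma_P-1$. We make these choices by a fixed rule.

Let $G_P$ be the power of two with $\Lambda^2G_P\le\Gamma_P<2\Lambda^2G_P$. Heaviness gives the lower bound in (2). The upper bound holds because $|J_P|\ge A_m(J_P)\ge\Lambda G_P$. Thus $(J_P,G_P)$ is a batch.

On the events of Lemmas 1 and 2, two conclusions follow.

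(a) We have $sG_P<1$. Otherwise $m$ would certainly be a candidate of this batch, contradicting $A_m(J_P)>G_P$.

(b) If the trial $(J_P,G_P,m)$ is created, it wins. Its estimate stays above $-2\Lambda^2G_P-1-G_P>-\Lambda^3G_P$. If it has not won earlier, then after the last turn of $J_P$ it has $y\ge(\Lambda-1)G_P$, and so $x_0e^{y/G_P}\ge1$.

All pieces precede round $\tau$. By (b), none of these trials is both created and marked.

**Step 2: decoupling.** The pieces depend on the run, so this conclusion does not yet give a probability bound. Call a trial *special* if its arm is $m$ and it is created at score $s$. For every turn and every pair $(L,G)$, draw in advance the two coins that decide creation and marking of a special trial. Both succeed with probability

$$q(G)=\min\{1,sG\}\,\min\{1,G/(\Lambda^{12}sH)\}.$$

Generate the choice in Step 4 of Algorithm 1 from a uniform variable on $[0,1]$. Assign consecutive subintervals, in this order, to the learning turn, the nonspecial trials, the special trials, and the remaining option. This representation does not change the law of the run.

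Define a *shadow run* that uses the same random variables but never creates special trials. It is independent of the special coins.

Suppose the real run has no cancellation. Then, before round $\tau$, the two runs have the same scores, phases, base learners and nonspecial trials. This follows by induction over the turns, for three reasons:

- Learning turns and selections of nonspecial trials coincide in the two runs, and they yield the same rewards by Assumption 1.
- Every other outcome leaves the base weights and the nonspecial estimates unchanged.
- No special trial causes a promotion before round $\tau$.

For a fixed round $t$, form the heavy pieces of the shadow run using only rounds before $t$. Their cells are disjoint, so they correspond to distinct special coins. Condition on the shadow run. If $\sum_Pq(G_P)>\Lambda$, the probability that no pair of these coins succeeds is at most $e^{-\Lambda}$.

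There are at most $H+1$ distinct truncations. Take a union bound over them and then set $t=\tau$. Together with Step 1, this shows that, with high probability, the heavy pieces of the real run satisfy $\sum_Pq(G_P)\le\Lambda$. By (a) and $s\ge s_0$,

$$\sum_{P\text{ heavy}}\min\Big\{s_0G_P,\ \frac{G_P^2}{\Lambda^{12}H}\Big\}\le\Lambda. \tag{10}$$

This statement concerns only the real run. We may therefore take a union bound over $(m,s)$, although the coupling depends on that pair.

**Step 3: summation.** Split the heavy pieces according to which term attains the minimum in (10), and apply Cauchy–Schwarz to the second group. This gives

$$\sum_{P\text{ heavy}}G_P\le\frac\Lambda{s_0}+\sqrt{\Lambda N_m\cdot\Lambda^{13}H}.$$

Hence the heavy pieces contribute at most $2\Lambda^3MH/W+2\Lambda^9\sqrt{N_mH}$.

Add (9) and $dK_m$, and sum over the $n$ arms and at most $\Lambda^2$ score values. All the pieces are disjoint, so the terms $\theta|P|$ sum to at most $B$. ∎

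### F. Proof of Theorem 1

The claim is trivial if $W>H$ or if there are no turns. Otherwise, subtract the first inequality of Lemma 3 from Lemma 4:

$$R(u)\le2\Lambda^8B-\Lambda^{-4}Z+2\Lambda^5\frac{nMH}W+3\Lambda^{11}\Psi(u)+\Lambda^7\sqrt H.$$

By the second inequality of Lemma 3,

$$2\Lambda^8B-\Lambda^{-4}Z\le8\Lambda^8W+(4\Lambda^{-5}-\Lambda^{-4})Z\le8\Lambda^8W.$$

Since $\sqrt H\le\Psi(u)$, the theorem follows. ∎

### G. Proof of Theorem 2

Write $W^*=\sqrt{nMH}$, $\psi_m=\sqrt{N_mH}+dK_m$ and $\Psi=\Psi(u)$. Every agent has a turn, so $W_0\le\Lambda(W^*+\Psi)$. Since $Y\le H$, there are at most $\Lambda$ epochs. We enlarge $C_0$ so that Theorem 1 can be used in the union bounds below.

Condition on the start of an epoch, and imagine that it never ends. Each copy faces *masked* rewards, which are set to zero when that copy is not chosen. The masked rewards of the main copy are independent of its own randomization. The same holds for each auditor, since the main copy does not depend on the auditors. Thus Theorem 1 applies to every copy.

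Fix a round, and consider the turns of the epoch up to that round. We take a union bound over this round at the end. Define:

- $F$, the reward actually collected;
- $F_0$ and $F_\rho$, the total unmasked rewards of the proposals of the main copy and of auditor $\rho$;
- $\Gamma_m$, the total unmasked gain of arm $m$ over the main proposals, on the turns where $u$ plays $m$.

Put $R_0=\sum_m\Gamma_m$. The regret on these turns is $R_0-(F-F_0)$.

Proposals are drawn before the copy is chosen. By Azuma–Hoeffding, each of the totals $F_0$, $F_\rho$, $\Gamma_m$ and $R_0$ differs by at most $\Lambda^2\sqrt H\le\Lambda W$ from $D$ times its version under the mask of any one copy. In particular,

$$\Big|F-\frac1D\Big(F_0+\sum_\rho F_\rho\Big)\Big|\le\Lambda W,\qquad|Y-(F-F_0)|\le\Lambda W. \tag{11}$$

Theorem 1 for the main copy gives

$$R_0\le\Lambda^{14}\big(W+(W^*)^2/W+\Psi\big). \tag{12}$$

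**Step 1: what an auditor earns.** Let $\mathcal Q\subseteq\mathcal S_\rho$ be a set of arms used by $u$, chosen independently of the auditor's randomization. Suppose that

$$(|\mathcal Q|+1)(|\mathcal S_\rho|+1)H\le9W^2. \tag{13}$$

Let $u_{\mathcal Q}$ follow $u$ when its arm is in $\mathcal Q$, and play arm $0$ otherwise. It has at most $K+\sum_{m\in\mathcal Q}N_m$ segments with arm $0$. Therefore $\Psi(u_{\mathcal Q})\le W+2\sum_{m\in\mathcal Q}\psi_m$.

Apply Theorem 1 conditionally on the masks, the main run and $\mathcal S_\rho$. Convert to unmasked rewards separately for each $\Gamma_m$, absorbing the error by $\psi_m\ge\sqrt H$. We obtain

$$F_\rho-F_0\ge\sum_{m\in\mathcal Q}\big(\Gamma_m-\Lambda^{14}\psi_m\big)-\Lambda^{14}W. \tag{14}$$

The choice $\mathcal Q=\emptyset$ always satisfies (13).

**Step 2: one auditor detects a poor main copy.** Put $a_m=(\Gamma_m-\Lambda^{14}\psi_m)_+$ for the $n$ arms of $u$, and sort these numbers as $a_{(1)}\ge\dots\ge a_{(n)}$. Suppose they are not all zero, and choose $j$ to maximize $ja_{(j)}$. The harmonic sum gives $\sum_ma_m\le\Lambda ja_{(j)}$.

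Let $\rho$ be the largest available density not exceeding $W/\sqrt{jMH}$. It exists because this ratio is at least $\Lambda/\sqrt j$, and it satisfies $\rho\ge\frac12\min\{1,W/W^*\}$. Let $\mathcal Q$ consist of those of the top $j$ arms that lie in $\mathcal S_\rho$.

The top $j$ arms and $\rho$ are determined by the main run, which is independent of the random sets. Either $\rho=1$ or $\rho j\ge\Lambda/2$. By Chernoff bounds, with high probability,

$$\rho j/2\le|\mathcal Q|\le2\rho j,\qquad|\mathcal S_\rho|\le2\rho M.$$

Thus (13) holds. Use (14) with this set for auditor $\rho$, and with the empty set for all other auditors. By (11),

$$F-F_0\ge\frac{\min\{1,W/W^*\}}{4\Lambda^2}\big(R_0-\Lambda^{14}\Psi\big)_+-2\Lambda^{14}W. \tag{15}$$

If all $a_m$ vanish, the empty sets alone give (15).

**Step 3: summing over epochs.** With high probability, (11), (12) and (15) hold at every round of every epoch. Evaluate them at the actual end of an epoch.

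One turn changes $Y$ by at most $\Lambda$, and $dK\le W$. The stopping rule and (11) therefore give $F-F_0\le2\Lambda^{15}W$. If another epoch follows, they also give $F-F_0\ge\Lambda^{15}W/2$.

Use (15) when $W\le W^*$, and (12) when $W>W^*$. In both cases,

$$R_0\le2\Lambda^{14}W+12\Lambda^{17}(W^*+\Psi).$$

An epoch other than the last thus has regret at most

$$12\Lambda^{17}(W^*+\Psi)-\Lambda^{15}W/4.$$

By (15), the last epoch has regret at most $12\Lambda^{17}(W^*+\Psi)+4\Lambda^{14}W$. If it has a predecessor, the negative term of that predecessor cancels $4\Lambda^{14}W$. Otherwise $W=W_0\le\Lambda(W^*+\Psi)$.

Summing over at most $\Lambda$ epochs, and adding the initial cost $dK\le\Psi$, gives $R(u)\le\Lambda^{19}(W^*+\Psi)$. ∎

### H. Proof of Theorem 3

We use the construction in [2, Theorem 5.1]. For $a\ge2$ arms and $h$ pulls, give a uniformly random arm Bernoulli mean $1/2+\varepsilon$ and the other arms mean $1/2$. For a suitable $\varepsilon$, every sequential policy has expected regret at least $c_0\min\{h,\sqrt{ah}\}$ against that arm, where $c_0>0$ is absolute.

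Partition the turns into blocks and give the blocks independent instances. Within one block, everything outside it can be treated as internal randomness, and simultaneous pulls are a special case of sequential pulls. So the lower bounds add.

For the first construction, split each agent's horizon into $j=\lfloor N/K\rfloor$ nearly equal blocks. Each has length at least $\max\{n,T/(2j)\}$. Use instances on arms $1,\dots,n$, and give all other arms mean $0$. The best arms form an admissible comparator. The regret is at least

$$c_0Kj\sqrt{nT/(2j)}\ge\tfrac12c_0\sqrt{nNKT}.$$

For the second construction, if $n\le K$, split the agents into $n$ nearly equal groups, each forming one block. If $n>K$, split each agent's horizon into $\lfloor n/K\rfloor$ nearly equal blocks. There are between $n/2$ and $n$ blocks, each with at least $KT/(2n)\ge M/2$ turns.

Use instances on all $M$ arms. The best arms form a comparator with at most $n$ arms and $\max\{K,n\}\le N$ segments. The regret is at least $\frac14c_0\sqrt{nMKT}$.

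The larger of the two bounds proves the theorem. ∎

### I. Proof of Proposition 1

Use blocks of length $\ell=\lfloor\sqrt{MT/N}\rfloor$. There are $h=\lfloor T/\ell\rfloor\ge N$ complete blocks. Arm $1$ always pays $1/2$. Every other arm holds a Bernoulli$(1/4)$ reward, redrawn independently at the start of each block and after each pull of that arm.

Let $z$ be the expected number of pulls of arms other than $1$. Each such pull has expected reward $1/4$, so the expected regret against arm $1$ is $z/4$. If $z\ge(M-1)h/2$, this is $\Omega(\sqrt{MNT})$.

Otherwise, some arm $m\ne1$ is unplayed in at least $h/2$ complete blocks in expectation. Whether it is unplayed in a block is independent of the reward drawn for it at the start of that block. Hence the number $Q$ of blocks in which it is unplayed and pays $1$ satisfies $\mathbb EQ\ge h/8$.

Let $j=\lfloor(N-1)/2\rfloor$. Play $m$ on $\min\{Q,j\}$ of these blocks and arm $1$ elsewhere. This comparator has at most $N$ segments. Since $Q,j\le h$, we have $\mathbb E\min\{Q,j\}\ge(j/h)\mathbb EQ\ge j/8$. The expected regret against it is therefore at least $j\ell/16=\Omega(\sqrt{MNT})$. ∎

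## References

[1] X. Cheng and S. Maghsudi, "Distributed consensus algorithm for decision-making in multi-agent multi-armed bandit," arXiv:2306.05998, 2023.

[2] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Comput.*, 2002.

[3] D. Martínez-Rubio, V. Kanade, and P. Rebeschini, "Decentralized cooperative stochastic bandits," *NeurIPS*, 2019.

[4] N. Cesa-Bianchi, C. Gentile, and Y. Mansour, "Delay and cooperation in nonstochastic bandits," *J. Mach. Learn. Res.*, 2019.

[5] Y. Bar-On and Y. Mansour, "Individual regret in cooperative nonstochastic multi-armed bandits," *NeurIPS*, 2019.

[6] I. Barnea, T. Lancewicki, and Y. Mansour, "Individual regret in cooperative stochastic multi-armed bandits," arXiv:2411.06501, 2024.

[7] H. Qiu, M. Zhang, and N. Cesa-Bianchi, "Near-optimal regret for distributed adversarial bandits: A black-box approach," arXiv:2602.06404, 2026.

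[8] B. Awerbuch and R. Kleinberg, "Competitive collaborative learning," *J. Comput. Syst. Sci.*, 2008.

[9] R. Chawla, A. Sankararaman, A. Ganesh, and S. Shakkottai, "The gossiping insert-eliminate algorithm for multi-agent bandits," *AISTATS*, 2020.

[10] C.-W. Lee, Q. Liu, Y. Abbasi-Yadkori, C. Jin, T. Lattimore, and C. Szepesvári, "Context-lumpable stochastic bandits," *NeurIPS*, 2023.

[11] S. Pal, A. S. Suggala, K. Shanmugam, and P. Jain, "Optimal algorithms for latent bandits with cluster structure," *AISTATS*, 2023.

[12] M. J. Azizi, T. Duong, Y. Abbasi-Yadkori, A. György, C. Vernade, and M. Ghavamzadeh, "Non-stationary bandits and meta-learning with a small set of optimal arms," arXiv:2202.13001, 2022.

[13] M. Khodak, I. Osadchiy, K. Harris, M.-F. Balcan, K. Y. Levy, R. Meir, and Z. S. Wu, "Meta-learning adversarial bandit algorithms," *NeurIPS*, 2023.

[14] P. Auer, P. Gajane, and R. Ortner, "Adaptively tracking the best bandit arm with an unknown number of distribution changes," *COLT*, 2019.

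[15] C.-Y. Wei and H. Luo, "Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach," *COLT*, 2021.

[16] T. V. Marinov and J. Zimmert, "The Pareto frontier of model selection for general contextual bandits," *NeurIPS*, 2021.

[17] M. Zhang, "Toward optimal switching regret for multi-armed bandits with oblivious adversary," arXiv:2609.13547, 2026.

[18] O. Bousquet and M. K. Warmuth, "Tracking a small set of experts by mixing past posteriors," *J. Mach. Learn. Res.*, 2002.

[19] K. Zheng, H. Luo, I. Diakonikolas, and L. Wang, "Equipping experts/bandits with long-term memory," *NeurIPS*, 2019.

[20] P. Gaillard, G. Stoltz, and T. van Erven, "A second-order bound with excess losses," *COLT*, 2014.

[21] G. Neu, "Explore no more: Improved high-probability regret bounds for non-stochastic bandits," *NeurIPS*, 2015.

[22] A. Daniely, A. Gonen, and S. Shalev-Shwartz, "Strongly adaptive online learning," *ICML*, 2015.

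[23] Y. Zhu and R. Nowak, "On regret with multiple best arms," *NeurIPS*, 2020.

[24] R. Morris, "Counting large numbers of events in small registers," *Commun. ACM*, 1978.

[25] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.
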